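# SHARP LOWER BOUNDS ON THE ELIMINATION TIMES OF FULLY SEQUENTIAL PAC PROCEDURES WITH UNEQUAL VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhong and Hong (2018) obtained a probably approximately correct (PAC) guarantee by widening the continuation region of Paulson's procedure, which delays eliminations. We determine how much delay is unavoidable, to first order, for a large number $k$ of independent normal alternatives with known but unrestricted variances. Let $\delta$ be the tolerance, $\alpha$ the error probability, and $\Delta>\delta$ the gap of an inferior alternative. Among continuation regions that scale with the variance of a pair, we find the least expected decision time, uniformly in $\alpha\le 1/4$. For fixed $\alpha$ it is $(1+\delta/\Delta)^2$ times the indifference-zone optimum, and for $\Delta<2\delta$ the widened region, suitably tuned, attains it. We also consider all procedures that sample survivors equally and eliminate permanently, with $\alpha\to0$ and $\log(1/\alpha)=o(\log k)$. We find the least time, per unit variance of the best alternative, needed to separate the best from all such inferior alternatives whose standard deviations are at most $\rho\le1$ times its own. By this measure the PAC guarantee costs nothing if $\rho\ge\delta/\Delta$, and costs the full factor if $\rho\le\delta/(\Delta+\delta)$.

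## 1 INTRODUCTION

A ranking-and-selection procedure samples $k$ simulated alternatives in order to choose one with a large mean; Hong et al. (2021) survey the area. Fully sequential procedures, such as those of Paulson (1964) and Kim and Nelson (2001), save effort by dropping alternatives along the way. Their usual guarantee is the *indifference-zone* (IZ) guarantee of Bechhofer (1954), which applies only when the best alternative leads by more than $\delta$. The *probably approximately correct* (PAC) guarantee promises a selection within $\delta$ of the best for every configuration. Eckman and Henderson (2021) study how the two are related. Kao and Lai (1980) and Ma and Henderson (2017) give sequential procedures aimed at the stronger one.

Zhong and Hong (2018) point out a danger for Paulson's procedure. A nearly best alternative may eliminate the best one and then lose to a bad one. They prevent this by replacing the boundary $a-\lambda t$ with $a+(\delta-\lambda)t$. As $\alpha\to0$, they report that this multiplies the sample size of an alternative with gap $\Delta>\delta$ by $(\Delta+\lambda)/(\Delta-\delta+\lambda)$, and they interpret the ratio as the price of the PAC guarantee.

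That ratio compares two particular procedures, so it leaves open whether any price must be paid. The lower bounds known to us do not decide this. Some hold only up to constant or logarithmic factors (Mannor and Tsitsiklis 2004; Saad et al. 2023; Aronow et al. 2026). Others are sharp as $\alpha\to0$ with $k$ fixed (Jennison et al. 1982; Garivier and Kaufmann 2021), which excludes the large problems that motivate the PAC guarantee.

We show that a price must be paid under unequal variances, and we compute it as $k\to\infty$ for independent normal observations with known variances.

* Theorem 1 covers all procedures that sample survivors equally and eliminate permanently, with $\alpha\to0$ and $\log(1/\alpha)=o(\log k)$. Under each guarantee, it gives the optimal time to separate the best from the inferior alternatives that are no noisier than it. The two optima differ exactly when the ratio of standard deviations is below $\delta/\Delta$.
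* Theorem 2 covers continuation regions of arbitrary continuous shape that scale with the variance of a pair. Uniformly in $\alpha\le1/4$, the optimal expected decision time per unit variance is asymptotic to
$$\sup_{m=1,2,\ldots}\frac{2\,[\log k+m^{-1}\log(1/\alpha)]}{(\Delta+\delta/m)^2}.$$
The IZ optimum is the term $m=1$. For fixed $\alpha$ and $\Delta<2\delta$, a suitably tuned Zhong–Hong region cannot be improved to first order.

Theorem 3 adds that, if arbitrary correlations are allowed, that region is also first-order optimal when $\log k=o(\log(1/\alpha))$. The PAC lower bounds turn the two-step scenario of Zhong and Hong into a chain of $m$ eliminations, each losing about $\delta/m$.

Section 2 treats general elimination procedures and Section 3 treats continuation regions. Section 4 evaluates the resulting formulas.

## 2 BOUNDS FOR ALL ELIMINATION PROCEDURES

Let $\bar X_i(t)$ be the average of the first $t$ observations of alternative $i$, defined whether or not they are actually drawn. Let $*$ index a best alternative. The constants $\Delta>\delta>0$ are fixed throughout.

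**Assumption 1** The observations $X_{i,t}\sim N(\mu_i,\sigma_i^2)$ are independent. The variances are known and may be any positive numbers.

Knowing the variances can only help, so our lower bounds for this section's procedures also apply when variances are estimated.

In each round $t=1,2,\ldots$, an *elimination procedure* takes one observation from every survivor and then permanently eliminates a proper subset of the survivors. It may use all the data, the variances, and independent randomization. It must almost surely end with one survivor $I$, which is selected and is regarded as surviving all later rounds. The procedure is *PAC* if
$$\mathbb P(\mu_*-\mu_I\le\delta)\ge1-\alpha \tag{1}$$
in every instance. It is *IZ* if (1) holds in every *IZ instance*, meaning that $\mu_*-\mu_i>\delta$ for all $i\ne *$.

**Definition 1** Fix $0<\rho\le1$, and let $V=\{i:\mu_*-\mu_i\ge\Delta,\ \sigma_i\le\rho\sigma_*\}$. A procedure *clears in time* $n$ if, in every instance with a unique best alternative,
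$$\mathbb P\big(\text{the best and some member of }V\text{ both survive round }\lceil n\sigma_*^2\rceil\big)\le\alpha .$$
Let $n_{\rm PAC}$ and $n_{\rm IZ}$ be the infima of such $n$ over PAC and IZ procedures, respectively.

### 2.1 Two Procedures

For a standard Brownian motion $B$ and $0<\eta<1$, the normal mixture bound (Robbins 1970) states that
$$\mathbb P\big(|B(s)|/s\le\psi_\eta(s)\ \text{for all }s>0\big)\ge1-\eta,\qquad \psi_\eta(s)=\frac1s\sqrt{(s+1)\log\frac{s+1}{\eta^2}} .$$
The function $\psi_\eta$ decreases to zero. Define
$$L_i(t)=\bar X_i(t)-\psi_{\alpha/(3k)}(t/\sigma_i^2),\qquad U_i(t)=\bar X_i(t)+\psi_{\alpha/3}(t/\sigma_i^2).$$
The upper limit needs to be valid only for the best alternative, a device also used by Ma and Henderson (2017) and Simchowitz et al. (2017). Our first procedure combines it with the familiar idea of keeping an incumbent (e.g., Falahatgar et al. 2017).

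**Procedure A (PAC guarantee)**

**Screening:** In round $t$, let $\bar L(t)$ be the largest lower limit computed so far. The alternative that first attained it is the *champion*. Eliminate every other survivor $i$ with $U_i(t)\le\bar L(t)+\delta$.

**Stopping Rule:** Stop when only the champion remains.

The second procedure exploits the fact that, in an IZ instance, neither of two nearly tied alternatives can be the best.

**Procedure B (IZ guarantee)**

**Input:** A target time $n$. Set $t_i=\lceil n\sigma_i^2/\rho^2\rceil$.

**Screening:** In round $t$, eliminate every survivor $i$ such that $t\ge t_i$ and $U_i(t_i)\le L_j(s)+\delta$ for some lower limit $L_j(s)$, $j\neq i$, computed so far. If this would remove all survivors, keep an arbitrary one.

**Stopping Rule:** Stop when one survivor remains.

**Proposition 1** Suppose Assumption 1 holds. Procedure A is PAC for all $k$ and $\alpha$. Moreover, let $n=2\log k/w^2$ with $w>0$ fixed, and let $\log(1/\alpha)=o(\log k)$. Then, for all large $k$:

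(a) Procedure A clears in time $n$ if $w<\Delta$ and $(1+\rho)w<\Delta+\delta$.

(b) Procedure B is IZ and clears in time $n$ if $\rho w<\delta$ and $w<\Delta+\delta$.

*Proof.* Let $\mathcal G$ be the event that, for all $i$ and $t$,
$$|\bar X_i(t)-\mu_i|\le\psi_{\alpha/(3k)}(t/\sigma_i^2)\quad\text{and}\quad|\bar X_*(t)-\mu_*|\le\psi_{\alpha/3}(t/\sigma_*^2).$$
It has probability at least $1-2\alpha/3$.

Procedure A ends at the latest when $U_i-L_i\le\delta$ for all $i$. If it eliminates the best in round $t$, then on $\mathcal G$ we have $\mu_*\le\bar L(t)+\delta\le\mu_I+\delta$. The last step holds because $\bar L$ never decreases and its final value is a lower limit for $I$. Hence Procedure A is PAC.

Now let $t=\lceil n\sigma_*^2\rceil$. We have $\psi_{\alpha/(3k)}(n)\to w$, $\psi_{\alpha/(3k)}(n/\rho^2)\to\rho w$, and $\psi_{\alpha/3}(n)\to0$. Thus, on $\mathcal G$ and uniformly over instances,
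$$L_*(t)\ge\mu_*-w-o(1),\qquad U_i(t)\le\mu_*-\Delta+\rho w+o(1)\quad(i\in V). \tag{2}$$

(a) Suppose that $\mathcal G$ holds and that the best and some $i\in V$ are both sampled in round $t$. Since $w<\Delta$, (2) gives $\bar L(t)>\mu_i$, so $i$ is not the champion. Since $(1+\rho)w<\Delta+\delta$, (2) also gives $U_i(t)\le\bar L(t)+\delta$. Thus $i$ is eliminated.

(b) In an IZ instance, $\mathcal G$ implies $U_*(t_*)\ge\mu_*>L_j(s)+\delta$ for all $j\ne *$ and all $s$. So the best is never eliminated.

Put $Y_i=\bar X_i(t_i)$, and fix $\eta>0$ with $\rho w+\eta<\delta$ and $w+\eta<\Delta+\delta$. We have $U_i(t_i)\le Y_i+o(1)$ and $L_j(t_j)\ge Y_j-\rho w-o(1)$. Hence, if $Y_i\le Y_j+\eta$ for some $j\ne i$, then by round $\max\{t_i,t_j\}$ either $i$ is eliminated or the procedure has ended. In particular, the procedure always ends.

Suppose that $\mathcal G$ holds and that the best and some $i\in V$ both survive round $t$. Every $j\in V$ has $t_j\le t$, so $Y_i>Y_j+\eta$ for all other $j\in V$. Also $U_i(t_i)>L_*(t)+\delta$, which by (2) gives $Y_i>\mu_i+\eta$. Therefore $Y_i>M_i+\eta$, where $M_i$ is the maximum of $\mu_i$ and the values $Y_j$, $j\in V\setminus\{i\}$.

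We condition on $M_i$, as in rank verification (Hung and Fithian 2019). The variable $Y_i$ is independent of $M_i$ and has variance at most $\rho^2/n$. The normal distribution function satisfies $\Phi(-x-y)\le e^{-y^2/2}\Phi(-x)$ for $x,y\ge0$. Since the events $\{Y_i>M_i\}$ are disjoint,
$$\sum_{i\in V}\mathbb P(Y_i>M_i+\eta)\le e^{-n\eta^2/(2\rho^2)}\sum_{i\in V}\mathbb P(Y_i>M_i)\le k^{-\eta^2/(\rho w)^2}.$$
This is at most $\alpha/3$ for large $k$. ∎

### 2.2 Asymptotic Efficiency

No elimination procedure improves on these times.

**Theorem 1** Suppose Assumption 1 holds and $0<\rho\le1$ is fixed. Let $k\to\infty$ and $\alpha\to0$ with $\log(1/\alpha)=o(\log k)$. Then $n_{\rm PAC}\sim2\log k/w_{\rm PAC}^2$ and $n_{\rm IZ}\sim2\log k/w_{\rm IZ}^2$, where
$$w_{\rm PAC}=\min\Big\{\Delta,\frac{\Delta+\delta}{1+\rho}\Big\},\qquad w_{\rm IZ}=\min\Big\{\Delta+\delta,\ \max\Big\{\frac\delta\rho,\frac{\Delta+\delta}{1+\rho}\Big\}\Big\}.$$
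Consequently,
$$\frac{n_{\rm PAC}}{n_{\rm IZ}}\longrightarrow\begin{cases}1,&\delta/\Delta\le\rho\le1,\\ \big(\delta/(\rho\Delta)\big)^2,&\delta/(\Delta+\delta)\le\rho\le\delta/\Delta,\\ (1+\delta/\Delta)^2,&0<\rho\le\delta/(\Delta+\delta).\end{cases}\tag{3}$$

The proof uses a standard fact from sparse detection (see Addario-Berry et al. 2010): one raised mean in a large group cannot be noticed early.

**Lemma 1** Fix $c<1$. In an instance with law $\mathbb P$, let $G$ be a set of $b$ alternatives with standard deviation $\sigma$. Let $\mathbb P_j$ be the law after $\mu_j$ is raised by $d$. If $td^2/\sigma^2\le2c\log b$, then, as $b\to\infty$,
$$\mathbb P(E)-\frac1b\sum_{j\in G}\mathbb P_j(E)\to0$$
uniformly over events $E$ determined by the first $t$ rounds.

*Proof.* Put $u=d\sqrt t/\sigma$. On the first $t$ observations of all alternatives, the likelihood ratio of the mixture is $\Lambda=b^{-1}\sum_j e^{u\xi_j-u^2/2}$, where the $\xi_j$ are independent standard normals under $\mathbb P$. Choose $q\in(1,2]$ with $cq<1$. Independent centered variables satisfy $\mathbb E|\sum W_j|^q\le2\sum\mathbb E|W_j|^q$ (von Bahr and Esseen 1965). Therefore
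$$\mathbb E|\Lambda-1|^q\le4b^{1-q}e^{q(q-1)u^2/2}\le4b^{(q-1)(cq-1)}\to0.\qquad∎$$

*Proof of Theorem 1.* Proposition 1 gives both upper bounds. For the lower bounds, suppose that along a sequence $k\to\infty$ a procedure clears in time $n=2\log k/w^2$. We apply Lemma 1 to groups of size proportional to $k$, with standard deviations not depending on $k$. For such a group with standard deviation $\sigma$, the lemma applies through round $\lceil n\sigma'^2\rceil$ to any fixed raise $d<w\sigma/\sigma'$.

*IZ procedures.* Suppose $w>w_{\rm IZ}$. Then one of the following two cases holds.

*Case 1: $w>\Delta+\delta$.* Choose $c$ with $\Delta-w<c<-\delta$. Give alternative 1 mean 0 and standard deviation $\rho$. Give the others mean $c$ and standard deviation 1. This is an IZ instance, so the event $E$ that alternative 1 is eliminated by round $\lceil n\rceil$ has probability at most $\alpha$.

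Raising any other mean to $\Delta$ produces an IZ instance with $1\in V$. There, the IZ guarantee and the clearing property give $E$ probability at least $1-2\alpha$. Lemma 1 yields $1\le3\alpha+o(1)$, a contradiction.

*Case 2: $\rho w>\delta$ and $(1+\rho)w>\Delta+\delta$.* Since $w\ge\rho w>\delta$, we can choose $c$ and $d$ with
$$\Delta-w<c<\min\{\Delta,\rho w\}-\delta,\qquad\max\{0,c\}+\delta<d<\rho w .$$
Give half of the alternatives mean 0 and standard deviation $\rho$. Give the other half mean $c$ and standard deviation 1. Let $E$ be the event that the whole first half is eliminated by round $\lceil n\rceil$.

Raising a mean in the second half to $\Delta$ produces an IZ instance in which $E$ has probability at least $1-2\alpha$. Raising a mean in the first half to $d$ produces an IZ instance in which $E$ has probability at most $\alpha$. Lemma 1 applies to both raises and gives the same contradiction.

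*PAC procedures.* A PAC procedure is IZ, and $w_{\rm PAC}=\min\{\Delta,w_{\rm IZ}\}$. It therefore remains to exclude $w>\Delta$. Choose an integer $m$ with $w>\Delta+\delta/m$, and then $\varepsilon$ with
$$(m-1)\varepsilon<\delta<m\varepsilon,\qquad\Delta+\varepsilon<w .$$
Split the alternatives into nearly equal groups $G_0,\ldots,G_m$. Members of $G_r$ have mean $-r\varepsilon$ and standard deviation $\rho^{-r}$. Let $\mathbb P$ be the law of this instance, and put $t_r=\lceil n\rho^{-2r}\rceil$. Let $D_r$ be the event that all of $G_0\cup\dots\cup G_{r-1}$ is eliminated by round $t_r$. Then $\mathbb P(D_0)=1$, and $\mathbb P(D_m)\le\alpha$ because $m\varepsilon>\delta$.

Fix $r\ge1$ and $j\in G_r$, and let $\mathbb P_j$ be the law after $\mu_j$ is raised by $\Delta+\varepsilon$. The new mean is $\Delta-(r-1)\varepsilon>0$, so $j$ is the unique best and $G_{r-1}\subseteq V$. On $D_{r-1}\setminus D_r$, all groups before $G_{r-1}$ are gone and some member of $G_{r-1}$ survives round $t_r$. There are two possibilities.

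* If $j$ also survives that round, the event in Definition 1 occurs.
* If it does not, the selected alternative has mean at most $-(r-1)\varepsilon$, which is $\Delta>\delta$ below the best.

Hence $\mathbb P_j(D_{r-1}\setminus D_r)\le2\alpha$. Since $\Delta+\varepsilon<w$, Lemma 1 gives $\mathbb P(D_{r-1}\setminus D_r)\le2\alpha+o(1)$. Summing over $r$,
$$1\le\mathbb P(D_m)+\sum_{r=1}^m\mathbb P(D_{r-1}\setminus D_r)\le(2m+1)\alpha+o(1),$$
which contradicts $\alpha\to0$. ∎

**Remark 1** The variances in these instances do not depend on $k$. For fixed $\alpha<1/(2m+1)$, the same proof gives $n_{\rm PAC}\ge(2-o(1))\log k/(\Delta+\delta/m)^2$. For example, $\alpha=0.05$ permits $m=9$.

**Remark 2** If $\Delta\ge2\delta$, every raised instance above is an IZ instance. Theorem 1 then holds even if clearing is required only in IZ instances.

## 3 BOUNDS FOR CONTINUATION REGIONS

Theorem 1 concerns the last member of $V$ to be eliminated, and in Procedure A only the champion needs the condition $w<\Delta$. A continuation region treats all pairs alike. We now show that it must slow down the comparison of an individual pair.

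Write $Z_{ji}(t)=t(\bar X_j(t)-\bar X_i(t))$ and $\sigma_{ij}^2=\mathrm{Var}(X_{i,t}-X_{j,t})$. A *boundary* is a continuous function $g:[0,\infty)\to[0,\infty)$ with $g(0)>0$. It may depend on $k,\alpha,\delta,\Delta$, but not on the variances. Among the alternatives sampled in round $t$, alternative $j$ eliminates $i$ when
$$Z_{ji}(t)>\sigma_{ij}^2\,g(t/\sigma_{ij}^2). \tag{4}$$
There are no other eliminations, except that after any round the procedure may stop and select a survivor by an arbitrary rule. We call $g$ a *PAC boundary*, or an *IZ boundary*, if some such rule gives a PAC, or an IZ, procedure.

With known variances, the regions of Paulson and of Kim and Nelson have this form. So does that of Zhong and Hong, for which
$$g(s)=\frac{\log[(k-1)/\alpha]}{2(\delta-\lambda)}+(\delta-\lambda)s,\qquad0<\lambda<\delta. \tag{5}$$

For a pair with mean difference $\Delta$ and $\sigma_{ij}^2=v$, let $\tau_v$ be the first round with $|Z_{ji}(t)|>vg(t/v)$. The *decision time* of $g$ is
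$$T(g)=\limsup_{v\to\infty}\mathbb E[\tau_v]/v .$$
The process $Z_{ji}(t)/v$ is a Brownian motion with drift $\Delta$ observed at times $s=t/v$. Suppose that $g(s)\le\Delta(n+s)/2$ for all $s\ge n$. Summing the bound $\mathbb P(\tau_v>t)\le\mathbb P(Z_{ji}(t)\le vg(t/v))$ over $t$ then gives, as $n\to\infty$,
$$T(g)\le n+\int_n^\infty\Phi\Big(-\frac{\Delta(s-n)}{2\sqrt s}\Big)ds=n+O(\sqrt n). \tag{6}$$

### 3.1 A Necessary Condition

Let $p(\varepsilon)$ be the probability that $B(s)-\varepsilon s$ hits $\pm g(s)$ in finite time and equals $g(s)$ at the first such time. This is the chance that the worse member of a pair with gap $\varepsilon$ wins.

**Proposition 2** Let $g$ be a PAC boundary under Assumption 1. For positive integers $m,b$ with $mb\le k-2$ and for any $\varepsilon>\delta/m$,
$$\big[1-(1-p(\varepsilon))^b\big]^m\le2\alpha. \tag{7}$$
For $m=1$, this also holds for IZ boundaries.

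*Proof.* Fix $\varepsilon'\in(\delta/m,\varepsilon)$ and label the alternatives $0,\ldots,k-1$. Alternative 0 has mean 0. The next $mb$ alternatives form $m$ consecutive blocks of size $b$, and block $r$ has mean $-r\varepsilon'$. The rest, including $k-1$, have mean $-m\varepsilon'$. Let $\sigma_j^2=R^j$, and realize the observations by
$$t\bar X_j(t)=\mu_jt+R^jB_j(t/R^j),$$
where the $B_j$ are independent Brownian motions that do not depend on $R$.

Call $j$ *lucky* if $B_j(s)-\varepsilon s$ first hits $\pm g$ on the upper side, at a finite time $s_j$. The left side of (7) is the probability of the event $E$ that every block has a lucky member.

Fix an outcome in $E$, apply (4) without the stopping rule, and let $R\to\infty$. Almost surely $B_i(u)/u\to0$ as $u\to\infty$. Hence, for $i<j$ and uniformly for bounded $s=t/R^j$,
$$Z_{ji}(t)/\sigma_{ij}^2=B_j(s)+(\mu_j-\mu_i)s+o(1),\qquad g(t/\sigma_{ij}^2)=g(s)+o(1). \tag{8}$$
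Since $g(0)>0$, it follows that neither member of a pair $i<j$ eliminates the other within $O(R^{j-1})$ rounds.

Choose a lucky $j_r$ in block $r$, and put $t_r=\lceil s_{j_r}R^{j_r}\rceil$. We show by induction on $r$ that, for large $R$, every $i<j_r$ is eliminated by round $t_r$. Write $j=j_r$.

By the preceding observation, no $i>j$ eliminates $j$ by round $t_r$. If $r\ge2$, every $i<j_{r-1}$ is gone by round $t_{r-1}=O(R^{j-1})$, so none of these eliminates $j$ either. Every remaining $i<j$ has $\mu_j-\mu_i\ge-\varepsilon'$. Because $\varepsilon'<\varepsilon$, the path $B_j(s)-\varepsilon's$ lies strictly above $-g$ on $[0,s_j]$ and strictly above $g$ at $s_j$. By (8) and continuity, $j$ survives round $t_r$ and eliminates every such $i$ still present. This completes the induction.

Put $N_R=\lceil R^{k-3/2}\rceil$. Since $j_m\le k-2$, Fatou's lemma shows that, with probability at least $\mathbb P(E)-o(1)$, the screening leaves only alternatives of mean $-m\varepsilon'<-\delta$ after round $N_R$. On this event the actual procedure errs, unless it stops by round $N_R$ and selects an alternative other than $k-1$. Call this last event $F$. Then $\mathbb P(E)\le\alpha+\mathbb P(F)+o(1)$.

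If $\mu_{k-1}$ is changed to $2\delta$, then $F$ is an error and has probability at most $\alpha$. The Kullback–Leibler divergence between the two instances over $N_R$ rounds is $O(N_R/R^{k-1})\to0$. So $\mathbb P(F)\le\alpha+o(1)$, which proves (7). When $m=1$, both instances used are IZ instances. ∎

### 3.2 A Matching Procedure

To match (7), we must allow the best alternative to be eliminated and control what happens afterwards. Place a token on a best alternative $j_0$. Whenever its holder is eliminated by (4), pass it to the lowest-indexed alternative that eliminated the holder. Repeat this within the round until the token rests on a survivor; this ends because partial sums strictly increase with each pass. There are at most $k-1$ passes in all. A holder is a *record* if its mean is below the means of all earlier holders.

The next lemma bounds the probability of a sequence of records without enumerating the other holders.

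**Lemma 2** Suppose Assumption 1 holds. Fix $j_1,\ldots,j_m$ with $\varepsilon_r=\mu_{j_{r-1}}-\mu_{j_r}>0$. For each $r$, let $a_r>0$ and $\gamma_r\ge0$ satisfy $a_r+\gamma_rs\le g(s)$ for all $s\ge0$, and put $p_r=e^{-2a_r(\gamma_r+\varepsilon_r)}$. Then
$$\mathbb P(\text{the first }m\text{ records after }j_0\text{ are }j_1,\ldots,j_m)\le\prod_{r=1}^mp_r(1+kp_r).$$

*Proof.* Put $c_r=2(\gamma_r+\varepsilon_r)$, and let $Q$ be $k$ minus the number of passes so far. In round $t$, define
$$x_r(i)=a_r+\frac{\gamma_rt-Z_{j_ri}(t)}{\sigma_{j_ri}^2},\qquad F_r(i)=\min\{1,e^{-c_rx_r(i)}\}+Qp_r^2 .$$
While the records so far are $j_0,\ldots,j_{r-1}$ and the holder is $h$, set
$$M=F_r(h)\prod_{u=r+1}^mF_u(j_{u-1}).$$
Set $M=1$ forever once the whole sequence has occurred, and $M=0$ forever if a different record occurs before that. Initially $M=\prod_rp_r(1+kp_r)$. It suffices to show that $M$ is a supermartingale.

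*Sampling does not increase $M$ in expectation.* Write $x_u$ for the variable in the $u$th factor. Expanding the product expresses $M$ as a minimum of finitely many nonnegative linear combinations of terms $\exp(-\sum_{u\in S}c_ux_u)$, with $S\subseteq\{r,\ldots,m\}$.

Since $\mu_h\ge\mu_{j_{r-1}}$, the one-round increment of each $-c_ux_u$ is normal with mean at most minus half its variance. Up to additive constants, these increments are positive multiples of
$$X_{j_r,t}-X_{h,t},\quad X_{j_{r+1},t}-X_{j_r,t},\quad\ldots,\quad X_{j_m,t}-X_{j_{m-1},t}.$$
The alternatives $h,j_r,\ldots,j_m$ are distinct, so the covariances between the increments are nonpositive. Thus no exponential term increases in conditional expectation, and neither does $M$.

*A pass from $h$ to $h'$ does not increase $M$.* The factors with $u>r$ decrease because $Q$ does. If $h'=j_r$, then (4) gives $x_r(h)<0$, so the factor that is dropped is at least 1. If $h'$ is any other new record, $M$ becomes 0.

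Otherwise, write $j=j_r$. By (4), $Z_{h'h}\ge a_r(\sigma_h^2+\sigma_{h'}^2)$. Therefore
$$\sigma_{jh'}^2x_r(h')=\sigma_{jh}^2x_r(h)+a_r(\sigma_{h'}^2-\sigma_h^2)+Z_{h'h}\ \ge\ \sigma_{jh}^2x_r(h)+2a_r\sigma_{h'}^2 .$$
If $x_r(h)\ge0$, the right side is at least $\sigma_j^2x_r(h)+2a_r\sigma_{h'}^2$, so $x_r(h')\ge\min\{x_r(h),2a_r\}$. The first term of $F_r$ then rises by at most $e^{-2c_ra_r}=p_r^2$. If $x_r(h)<0$, that term already equals 1 and cannot rise. In both cases the second term falls by $p_r^2$. ∎

**Procedure C (PAC region tuned to the gap $\Delta$)**

**Input:** A constant $\delta'\in(0,\delta)$.

**Initialization:** Compute
$$n=\sup_{m=1,2,\ldots}\frac{2[\log(2k)+m^{-1}\log(4/\alpha)]}{(\Delta+\delta'/m)^2},\qquad N=\Big\lceil\frac{8\max_i\sigma_i^2\,\log(4k/\alpha)}{(\delta-\delta')^2}\Big\rceil .$$

**Screening:** Apply (4) with $g(s)=\Delta\max\{n,(n+s)/2\}$.

**Stopping Rule:** Stop when one survivor remains or after round $N$. Select the survivor with the largest sample mean.

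**Proposition 3** If Assumption 1 holds, Procedure C is PAC for all $k$ and $\alpha$.

*Proof.* Consider a sequence of $m$ records with $\sum_r\varepsilon_r>\delta'$. Put $d_r=\min\{\varepsilon_r,\delta'\}$, so that $\sum_rd_r\ge\delta'$. Take $a_r=n(\Delta+d_r)/2$ and $\gamma_r=(\Delta-d_r)/2$. The line $a_r+\gamma_rs$ passes through $(n,\Delta n)$ with slope in $[0,\Delta/2]$, so it lies below $g$. Moreover,
$$p_r\le e^{-n(\Delta+d_r)^2/2}\le e^{-n\Delta^2/2}\le1/(2k).$$
By Lemma 2 and convexity, the sequence has probability at most
$$2^m\exp\{-nm(\Delta+\delta'/m)^2/2\}\le k^{-m}\alpha/4 .$$
There are at most $k^m/m!$ sequences of length $m$ with decreasing means. Hence the token ever falls more than $\delta'$ below the best with probability at most $(e-1)\alpha/4<\alpha/2$.

With probability at least $1-\alpha/2$, every $\bar X_i(N)$ is within $(\delta-\delta')/2$ of its mean. In that case the selected alternative is at most $\delta-\delta'$ worse than the final holder. ∎

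### 3.3 Asymptotic Efficiency

Let $T_{\rm PAC}$ and $T_{\rm IZ}$ be the infima of $T(g)$ over PAC and IZ boundaries, and put
$$f_m=\frac{2[\log k+m^{-1}\log(1/\alpha)]}{(\Delta+\delta/m)^2},\qquad m=1,2,\ldots$$

**Theorem 2** Suppose Assumption 1 holds. As $k\to\infty$, uniformly in $0<\alpha\le1/4$,
$$T_{\rm PAC}\sim\sup_{m\ge1}f_m,\qquad T_{\rm IZ}\sim f_1 .$$

We use Wald's (1947) information inequality in the following form. Let $\mathbb P_\theta$ be the law of a unit-variance Brownian motion with drift $\theta$. Let $\tau$ be a possibly randomized stopping time with $\mathbb E_\Delta\tau<\infty$, and let the event $H\subseteq\{\tau<\infty\}$ be determined by time $\tau$. Then
$$\tfrac12(\Delta+\varepsilon)^2\,\mathbb E_\Delta\tau\ \ge\ \mathbb P_\Delta(H)\log\frac1{\mathbb P_{-\varepsilon}(H)}-\log2. \tag{9}$$

*Proof of Theorem 2.* Let $g$ be a PAC boundary with $T(g)<\infty$. Fix $m$, and put $b=\lfloor(k-2)/m\rfloor$ and $y=(2\alpha)^{1/m}$. Since $y\le2^{-1/m}\le1-1/(2m)$, (7) gives
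$$b\,p(\varepsilon)\le-\log(1-y)\le2m(2\alpha)^{1/m}\qquad(\varepsilon>\delta/m). \tag{10}$$
In particular, the case $m=1$ gives $p(\Delta)\le1/(k-2)$.

Let $\tau$ be the continuous hitting time of $\pm g$, and let $H$ be the event that the hit is on the upper side. Discrete observation can only delay an exit, so $T(g)\ge\mathbb E_\Delta\tau$. By symmetry, $\mathbb P_\Delta(H)\ge1-p(\Delta)$. Substitute (10) into (9) and let $\varepsilon\downarrow\delta/m$. This gives $T(g)\ge(1-o(1))f_m$, uniformly in $g$ and $\alpha$.

For $m>m_0$ we have $f_m\le(1+\delta/(m_0\Delta))^2f_{m_0}$. So finitely many terms approximate the supremum uniformly, and the lower bound on $T_{\rm PAC}$ follows. The case $m=1$ alone gives the lower bound on $T_{\rm IZ}$.

By Proposition 3 and (6),
$$T_{\rm PAC}\le(1+o(1))\Big(\frac{\Delta+\delta}{\Delta+\delta'}\Big)^2\sup_mf_m ,$$
and $\delta'$ may be taken arbitrarily close to $\delta$.

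For $T_{\rm IZ}$, take $n=2\log(2k/\alpha)/(\Delta+\delta)^2$ and $g(s)=[n(\Delta+\delta)+(\Delta-\delta)s]/2$. Recall that $B$ ever crosses the line $a+\gamma s$, with $a,\gamma>0$, with probability $e^{-2a\gamma}$. In an IZ instance, (4) therefore eliminates the best with probability at most $ke^{-n(\Delta+\delta)^2/2}=\alpha/2$. The stopping rule of Procedure C adds at most $\alpha/2$, and (6) completes the proof. ∎

When $\log(1/\alpha)=o(\log k)$, and in particular for fixed $\alpha\le 1/4$, Theorem 2 gives
$$T_{\rm PAC}\sim\frac{2\log k}{\Delta^2},\qquad\frac{T_{\rm PAC}}{T_{\rm IZ}}\to\Big(1+\frac\delta\Delta\Big)^2. \tag{11}$$
If $\Delta<2\delta$, the choice $\lambda=\delta-\Delta/2$ turns (5) into $\Delta(n+s)/2$ with $n=2\log[(k-1)/\alpha]/\Delta^2$. By (6), this Zhong–Hong boundary attains (11), so no PAC boundary is faster to first order.

On the other hand, differentiating $f_m$ with respect to $1/m$ shows that $\sup_mf_m=f_1$ whenever
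$$\Delta\ge\delta+\frac{2\delta\log k}{\log(1/\alpha)}.$$
For such gaps the PAC guarantee is free to first order.

### 3.4 Common Random Numbers

The second procedure of Zhong and Hong also permits common random numbers. Under that requirement, the price persists when $\alpha$ is very small. Let $T_{\rm CRN}$ be the infimum of $T(g)$ over boundaries that are PAC for i.i.d. normal observation vectors with any known covariance matrix, singular or not, such that $\sigma_{ij}^2>0$ for $i\ne j$.

**Theorem 3** As $k\to\infty$, uniformly in $0<\alpha\le1/4$,
$$(2-o(1))\frac{\max\{\log k,\log(1/\alpha)\}}{\Delta^2}\le T_{\rm CRN}\le(2+o(1))\frac{\log(k/\alpha)}{\Delta^2}.$$

*Proof.* For the upper bound, take $g(s)=\Delta(n+s)/2$ with $n=2\log(2k/\alpha)/\Delta^2$. For any covariance matrix, (4) eliminates a given best alternative with probability at most $ke^{-n\Delta^2/2}=\alpha/2$. Now use the stopping rule of Procedure C and (6).

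If $\alpha\ge1/k$, the lower bound follows from Theorem 2. Otherwise, let $X_{i,t}=i\,\xi_t$ for $i=1,\ldots,k$, with $\xi_t\sim N(\theta,v)$ independent. Whether $j$ eliminates $i$ in a given round depends only on $j-i$. So each round removes a possibly empty segment from one end of the set of survivors, and this set remains an interval of integers.

When adjacent pairs leave their region, only one alternative survives. The procedure thus ends no later than that round, which is $\tau_v$ when $\theta=\Delta$. It selects $k$ with probability at least $1-\alpha$ if $\theta=\Delta$, and with probability at most $\alpha$ if $\theta<-\delta/(k-1)$. By (9),
$$T(g)\ge\frac{2[(1-\alpha)\log(1/\alpha)-\log2]}{(\Delta+\delta/(k-1))^2}.\qquad∎$$

The two bounds agree to first order when either logarithm is negligible relative to the other. In both cases, for $\Delta<2\delta$, they are attained by (5) with $\lambda=\delta-\Delta/2$.

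## 4 NUMERICAL VALUES

Table 1 evaluates the limits (3) and (11); it does not report simulations.

Table 1: Limiting ratio of the optimal PAC time to the optimal IZ time.

| $\Delta/\delta$ | All procedures, $\rho=1$ | $\rho=1/2$ | $\rho=1/4$ | $\rho=1/10$ | Regions, fixed $\alpha$ |
|---|---|---|---|---|---|
| 1.5 | 1 | 1.78 | 2.78 | 2.78 | 2.78 |
| 2 | 1 | 1 | 2.25 | 2.25 | 2.25 |
| 4 | 1 | 1 | 1 | 1.56 | 1.56 |
| 8 | 1 | 1 | 1 | 1.27 | 1.27 |

The ratio is always below 4, and for $\rho\le1/2$ it approaches 4 as $\Delta\downarrow\delta$. It tends to 1 for large gaps, which agrees with Zhong and Hong's observation that clearly inferior alternatives are little affected.

## 5 CONCLUSION

For many independent normal alternatives with unrestricted variances and fixed $\alpha\le1/4$, widening of the kind proposed by Zhong and Hong is necessary for variance-scaled continuation regions. For a given gap between $\delta$ and $2\delta$, their boundary can be tuned to be optimal to first order. In the regime of Theorem 1, a price remains for every elimination procedure once the best alternative is sufficiently noisier than its competitors.

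These results concern elimination and decision times. They do not give a lower bound on the total sample size of procedures that may return to a discarded alternative. The lower bound in Theorem 2 uses arbitrarily large variance ratios, and the matching region is tuned to one gap and has a long ending point. The optimal region under a prescribed range of variances or a prescribed ending point is not determined here.
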